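# Incentive-Compatible Collaborative Bayesian Optimization with Near-Optimal Fair Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative *Bayesian optimization* (BO), a mediator assigns input queries to $n$ parties who optimize the same function for $T$ iterations. Sim et al. (2021) left open whether such a collaboration can be fair and incentive-compatible without payments. We study this question on a continuous domain under an exact requirement: every assigned query must maximize the party's expected utility given everything that the party has seen.

For the squared exponential kernel in any dimension, we give a two-sided answer. With a fixed number of parties, every incentive-compatible mediator has linear regret. However, for every $\eta>0$, $n\ge T^\eta$ parties suffice to keep the regret of *every* party below $O(T^{\eta/16}\sqrt{T/n})$, for $n\le T$. This is nearly the rate of an unconstrained learner whose regret on $nT$ queries is split evenly. Both results extend to sufficiently smooth Matérn kernels. The algorithm plants small perturbations in the beliefs of parties who know that it does so, and their selfish choices supply the exploration.

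## 1. Introduction

BO optimizes a costly black-box function by modeling it as a *Gaussian process* (GP). Parties who face the same function, such as farmers tuning a fertilizer, can save evaluations by pooling their data. Since each party bears the outcome of its own queries, Sim et al. (2021) proposed a mediator who balances the parties' cumulative utilities. Their guarantee assumes that the parties obey. They identified as future work a fair algorithm that uses no payments and is *incentive-compatible* in the sense of Mansour et al. (2020).

*Why do existing methods for incentivizing exploration not suffice?* They typically hide rare exploratory recommendations among good ones, for agents who act once and choose among finitely many arms or in a linear model. Collaborative BO differs in three ways:

- The parties return and remember, so every recommendation gives away part of the mediator's informational advantage.
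- The domain is continuous, so there is no margin between the best and second-best query in which to hide exploration.
- The function is infinite-dimensional and non-concave. Rare functions with flat ridges or nearly tied peaks matter, because a stalled collaboration loses utility in every remaining iteration.

*Can selfish parties nevertheless optimize a GP efficiently?* We show that this depends on their number. Our contributions are:

- Proving that every incentive-compatible mediator has expected regret at least $(2n)^{-Cn}T$ per party (Sec. 3). This holds even for the squared exponential kernel, whose sample paths are determined by their values on any open set.
- Designing an exactly incentive-compatible algorithm that gives every party near-optimal regret once $n$ is an arbitrarily small power of $T$ (Sec. 4). This is our main result. It assumes no concavity, nondegenerate maximum, or forced exploration.
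- Developing a *planting lemma*, which lets a mediator shift a Bayesian party's posterior mean in a chosen direction although the party observes its own rewards (Appendix B).

## 2. Problem Formulation and Background

Let $\mathcal X=[0,1]^d$. The objective $f$ is drawn from a commonly known zero-mean GP with kernel $k$ and $k_{xx}=1$. In iteration $t=1,\dots,T$, the mediator privately assigns a query $x_t^i$ to each party $i\in[n]$. The party observes $y_t^i=f(x_t^i)+\epsilon_t^i$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. As in Sim et al. (2021), it reports this output honestly and only to the mediator. The mediator commits to a publicly known, possibly randomized algorithm.

### 2.1. Gaussian Processes

We consider the *squared exponential* (SE) kernel $k_{xx'}=\exp(-\|x-x'\|^2/(2l_0^2))$ and the Matérn kernel of smoothness $\nu$, with any lengthscale. Let $\mathcal H$ be the reproducing kernel Hilbert space. We use the following standard facts (Bogachev, 1998; Kanagawa et al., 2018).

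- The sample paths lie in $C^M(\mathcal X)$ for every $M$ (SE) or every integer $M<\nu$ (Matérn). For such $M$, $\|f\|_{C^M}$ has Gaussian tails and $\|v\|_{C^M}\le C\|v\|_{\mathcal H}$. Also, $\|v\|_\infty\le\|v\|_{\mathcal H}$.
- There is a smooth $\chi>0$ such that $\chi q\in\mathcal H$ for every polynomial $q$. For SE, take $\chi(x)=\exp(-\|x\|^2/(2l_0^2))$. For Matérn, $\mathcal H$ contains all smooth functions, and we take $\chi=1$.
- After observations at adaptively chosen points $x_s$, the posterior standard deviation at $x$ equals
$$\sup\Big\{v(x):\ \|v\|_{\mathcal H}^2+\sigma^{-2}\textstyle\sum_s v(x_s)^2\le1\Big\}.\tag{1}$$

Positive constants $c,C$ may change between lines. They depend on $k,d,\sigma$ and the parameter $\eta$ below, but never on $n$ or $T$.

### 2.2. Regret and Fairness

Let $g(x)\triangleq\max f-f(x)$. The cumulative regret of party $i$ is $R_t^i\triangleq\sum_{s\le t}g(x_s^i)$.

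Sim et al. (2021) measure welfare by a generalized Gini function with weights $w_1\ge\dots\ge w_n\ge0$, which we normalize to sum to one. Their generalized cumulative regret is $GR_t=\sum_iw_iR_t^{(i)}$, where $R_t^{(1)}\ge\dots\ge R_t^{(n)}$. They regard it as the ideal objective and bound a greedy surrogate. For all such weights,
$$\frac1n\sum_iR_t^i\ \le\ GR_t\ \le\ \max_iR_t^i .$$
We lower-bound the left side and upper-bound the right side, so our results cover all choices of weights at once.

## 3. Incentive Compatibility in Collaborative BO

### 3.1. Parties Who Remember

Let $\mathcal F_t^i$ be generated by party $i$'s past queries and outputs and its current assignment $x_t^i$.

**Definition 1.** A mediator is *incentive-compatible* (IC) if, for all $i$ and $t$, the query $x_t^i$ almost surely maximizes $x\mapsto\mathbb E[f(x)\mid\mathcal F_t^i]$.

This is the condition of Mansour et al. (2020), with the party's own history included in what it knows.

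It is convenient to let the mediator also send messages. A party's *view* $\mathcal V_t^i$ consists of its past queries and outputs and all messages received so far. Its *belief* is $m_t^i\triangleq\mathbb E[f\mid\mathcal V_t^i]$, computed under the true law of the process. This is well defined by recursion on $t$.

**Proposition 1.** *If each $x_t^i$ is a $\mathcal V_t^i$-measurable maximizer of $m_t^i$, then the mediator is IC and $\mathbb E\,g(x_t^i)$ is non-increasing in $t$.*

*Proof.* The first claim is the tower property. The second holds because $\mathbb Ef(x_t^i)=\mathbb E\max m_t^i$ and $\max m_t^i$ is a submartingale. ∎

### 3.2. A Fixed Number of Parties Is Not Enough

**Theorem 1.** *Let $k$ be the SE kernel or any Matérn kernel. For all $n$ and $T$, every IC mediator satisfies*
$$\frac1n\sum_i\mathbb E R_T^i\ \ge\ (2n)^{-Cn}\,T .$$

Its proof is in Appendix A. Informally, consider SE functions that are very negative everywhere and largest at a corner. Once a party has noticed the low values, any belief that would draw it away from the corner is even rarer than these functions. So all parties settle exactly on the corner, and a high peak elsewhere can go unnoticed.

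In particular, regret $T^{1-c}$ requires $n=\Omega(\log T/\log\log T)$.

## 4. Collaborative BO with Planted Beliefs

The algorithm runs in a constant number of phases. In each phase, the mediator publishes a coarse description of $f$, which keeps every party's regret small. A fresh group of parties also receives finer private descriptions, each of $f+z$ or $f-z$ for a small perturbation $z$. Such a party knows $z$ but not the sign. It therefore believes roughly what it is shown and queries the maximizer of the perturbed function.

**Parameters.** Fix $\eta\in(0,1]$ and define the constants
$$a=\frac{\eta}{4d+12},\quad K=\Big\lceil\frac2a\Big\rceil,\quad J=K\Big\lceil\frac{12K^2}a\Big\rceil,\quad D=J^d,$$
$$b=\Big\lceil\frac{D+15}a\Big\rceil,\quad L=b^2,\quad M=\max(2dJ,\,11dL).$$
For $\ell=0,\dots,L$, set
$$u=T^{-a},\quad\rho=T^{1/L},\quad r=u^{1/(4K^2)},\quad\varepsilon_\ell=\rho^{-\ell},\quad T_\ell=\big\lceil(nu^2\varepsilon_\ell^2)^{-1}\big\rceil.$$
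These choices ensure that
$$\rho^{\,b(D+15)}\le1/u.\tag{2}$$
Let $\mathcal W\subset\mathcal H$ be the $D$-dimensional space of functions $\chi q$, where $q$ has degree less than $J$ in each variable.

**Sketches.** Let $\mathcal P$ be the polynomials of degree less than $\lfloor\rho^{1/d}\rfloor$ in each variable, with a basis $p_1,\dots,p_N$. Note that $N\le\rho$. Given a continuous weight $\omega>0$, choose points $x_1,\dots,x_N$ maximizing $|\det(p_i(x_j)/\omega(x_j))|$. By Cramer's rule, the Lagrange basis $e_1,\dots,e_N\in\mathcal P$ at these points satisfies
$$|e_j(x)|\,\omega(x_j)\le\omega(x).\tag{3}$$
The *sketch* of a function $F$ at noise level $\tau$ is
$$\mathrm{Sk}(F,\omega,\tau)\triangleq\sum_{j}\big(F(x_j)+\tau\omega(x_j)G_j\big)e_j ,$$
where the $G_j$ are fresh standard normal variables. Given $\omega$, receiving a sketch is the same as receiving its $N$ noisy values.

Call a set *localized* if, for each coordinate, it contains no $K+1$ points whose values in that coordinate are pairwise at least $r$ apart.

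**Algorithm 1.** Label the parties in random order, and form $L+1$ disjoint groups of size $\lfloor n/(L+1)\rfloor$. In iteration 1, spread all parties evenly over a regular grid of $\lceil u^{-4}\rceil^d$ points. Set $\omega_0=1$. Then run phases $\ell=0,1,\dots$ of $T_\ell$ iterations each, until time $T$. At the start of phase $\ell$:

1. Compute the ordinary GP posterior mean $\mu_\ell$ from all data.
2. If $\ell$ is the first index $\ell_0$ with $\varepsilon_\ell\le u$, test whether $A\triangleq\{\omega_\ell\le4u\}$ is localized. If it is not, send no further messages.
3. Publish $\tilde f_\ell=\mathrm{Sk}(\mu_\ell,\omega_\ell,\rho^{-4})$ and set $\omega_{\ell+1}=\varepsilon_{\ell+1}+\max\tilde f_\ell-\tilde f_\ell$.
4. Form the symmetric convex body
$$\mathcal Z_\ell=\{z\in\mathcal W:\ \|z\|_{\mathcal H}\le\rho^{-5},\ |z|\le\rho^{-5}\omega_\ell\}.$$
Take a $\rho^{-b}$-net of it, in the norm whose unit ball it is, with at most $(3\rho^b)^D$ elements.
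5. Independently for each party in group $\ell$, draw $z$ uniformly from the net and a secret uniform sign $\xi$. Send this party $z$ and $\mathrm{Sk}(\mu_\ell+\xi z,\omega_\ell,\rho^{-b-3})$.

In every iteration $t\ge2$, assign each party a maximizer of its belief $m_t^i$. All selections are made by fixed measurable rules.

For $n\le T$ we have $T_L\ge T$, so there are enough groups. In iteration 1 every belief is identically zero, so the grid assignment is also a best response.

### 4.1. Regret Bound

**Theorem 2.** *Fix $\eta\in(0,1]$. Let $k$ be the SE kernel, or a Matérn kernel with $\nu>M$. For all sufficiently large $T$ and all $T^\eta\le n\le T$, Algorithm 1 is IC. With probability at least $1-C/T$,*
$$R_t^i\le C\log T+C\,T^{\eta/16}\sqrt{t/n}\qquad\text{for all }i\in[n],\ t\le T.$$
*Moreover, for every choice of Gini weights,*
$$\mathbb E\,GR_T\le\mathbb E\max_iR_T^i\le C\,T^{\eta/16}\sqrt{T/n}.$$

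Its proof is in Appendix B and has three parts. First, a party cannot infer its secret sign from the prior, the public sketches, or its own rewards. Second, near-optimal points are so localized that the mediator's remaining uncertainty is well approximated within $\mathcal W$, however degenerate the maximum is. Third, if a direction of uncertainty matters, then the parties who were shown that direction have measured it.

**Corollary 1.** *For the SE kernel, every $q\ge1$, and all sufficiently large $n$, there is an infinite-horizon IC mediator with $\lim_t\mathbb E\,g(x_t^i)\le C_qn^{-q}$ for all $i$.*

*Proof.* Run Algorithm 1 with $\eta=1/(2q)$ and $T=\lfloor n^{2q}\rfloor$, and then keep assigning maximizers of the beliefs. Theorem 2 gives $\mathbb ER_T^i\le C\sqrt T$. By Proposition 1, $\mathbb E\,g(x_t^i)\le C/\sqrt T$ for all $t\ge T$. ∎

So the long-run cost of incentives is positive for every $n$, but it decays faster than any power of $n$.

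## 5. Discussion

**Efficiency.** The parties make $nT$ queries in total. An unconstrained sequential learner with this budget attains regret $\tilde O(\sqrt{nT})$ with high probability for SE and sufficiently smooth Matérn priors (Iwazaki, 2025). For $d=1$, regret $\Omega(\sqrt{nT})$ is unavoidable (Scarlett, 2018). Theorem 2 gives each party a $1/n$ share of this rate, up to the factor $T^{\eta/16}$.

**Individual rationality.** Sim et al. (2021) examine empirically whether parties gain from joining. A lone myopic party has linear regret by Theorem 1, and for $d=1$ even a patient one has regret $\Omega(\sqrt T)$. Under Algorithm 1, its regret is $O(T^{1/2-7\eta/16})$.

**Limitations.** Definition 1 concerns the utility of the current iteration. For a forward-looking party we obtain only that deviating gains at most its regret. We assume honest reports and a zero prior mean, and we use the parties' indifference in iteration 1. The constants and the required Matérn smoothness are very large. We do not claim that the exact beliefs can be computed efficiently.

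## 6. Related Work

To our knowledge, no earlier work gives an exactly IC algorithm with a regret guarantee for GP optimization on a continuous domain. Table 1 summarizes the closest models. Barnea et al. (2026) also consider persistent agents. Their agents are forward-looking, choose among finitely many arms, and cooperate because a detected deviation leads to exclusion. Our parties need no threats, since each query is already their best choice.

*Table 1. Summary of related works.*

| Description | References |
|---|---|
| Fair collaborative BO with obedient parties | Sim et al. (2021) |
| IC exploration, one-shot agents, finitely many arms | Kremer et al. (2014); Mansour et al. (2020); Immorlica et al. (2020) |
| IC exploration, one-shot agents, linear rewards | Sellke (2023); Schiffer & Sellke (2025) |
| One-shot agents with outside information | Chakarov et al. (2026) |
| Persistent strategic agents, finitely many arms | Barnea et al. (2026) |
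| Learning failures without a mediator | Rothschild (1974); Banihashem et al. (2023; 2026) |

Several ingredients come from elsewhere. Proposition 1 is the revelation principle of Bayesian persuasion (Kamenica & Gentzkow, 2011). Exploring through greedy choices on perturbed models resembles ensemble sampling (Lu & Van Roy, 2017), although here each perturbed model must be a true posterior mean. Lemma 3 is the analysis of the Gaussian mechanism in differential privacy, used through its Bayesian interpretation (Kasiviswanathan & Smith, 2014). The sketch points form a barycentric spanner (Awerbuch & Kleinberg, 2008). Lemma 4 is a multi-point version of the isolation idea of Mulmuley et al. (1987). The energy-minimizing measure in Appendix A appears in the study of high Gaussian minima (Adler et al., 2014).

## 7. Conclusion

Fair, payment-free, incentive-compatible BO cannot achieve no regret with a fixed number of parties. For the SE kernel, it is nearly as efficient as obedient collaboration once the number of parties is any positive power of the horizon. It remains open whether polylogarithmically many parties suffice, and whether Theorem 2 holds for rougher kernels such as Matérn-5/2.

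## Appendix A. Proof of Theorem 1

In this appendix, $m_t^i=\mathbb E[f\mid\mathcal F_t^i]$.

**Lemma 1.** *Let $\Psi$ be an integrable supremum of a separable centered Gaussian family with variances at most $V$. For any filtration $(\mathcal F_t)$ and any $y\ge0$,*
$$\mathbb P\big(\max_t\mathbb E[\Psi\mid\mathcal F_t]\ge\mathbb E\Psi+y\big)\le e^{-y^2/(2V)}.$$
*The same bound holds for $\Psi$ itself.*

*Proof.* Gaussian concentration gives $\mathbb Ee^{s(\Psi-\mathbb E\Psi)}\le e^{s^2V/2}$. Apply Jensen's and Doob's inequalities with $s=y/V$. ∎

**Step 1: The trap.** Let the probability measure $\pi$ minimize $\iint k\,d\pi\,d\pi$, and write $1/V>0$ for the minimum. Put
$$\varphi(x)=V\int k_{xx'}\,\pi(dx'),\qquad\Lambda(h)=V\int h\,d\pi .$$
First-order optimality gives $\varphi\ge1$ on $\mathcal X$, with equality on the support of $\pi$. Also, $\Lambda(h)=\langle\varphi,h\rangle_{\mathcal H}$ for $h\in\mathcal H$, and
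$$\operatorname{Var}\Lambda(f)=\|\varphi\|_{\mathcal H}^2=V,\qquad\operatorname{Cov}(\Lambda(f),f(x))=\varphi(x).$$

*Matérn kernel.* Let $U$ be a neighborhood of a support point whose closure is not all of $\mathcal X$. Set $S=U$, $\theta=3/4$, and $\Psi(h)=-\Lambda(h)$.

*SE kernel.* For $d=1$, the measure $\pi$ is not a point mass, because $\varphi\ge1$. Hence $\varphi'>0$ at the leftmost support point. That point minimizes $\varphi$, so it must be $0$. For general $d$, take the product of the one-dimensional measures, which has all the properties listed above.

Thus $0$ is a support point, and all partial derivatives of $\varphi$ are at least some $c>0$ on a relative neighborhood $U\subset[0,1)^d$ of $0$. For $x\in U$,
$$\operatorname{Var}\big(-\Lambda(f)+s\,\partial_jf(x)\big)=V-2s\,\partial_j\varphi(x)+s^2/l_0^2 .$$
For a small fixed $s>0$, this is at most $\theta^2V$ for some $\theta\in(1/2,1)$. Set $S=\{0\}$ and
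$$\Psi(h)=\max\Big\{-\Lambda(h),\ \theta^{-1}\sup_{x\in U,\ j\le d}\big(-\Lambda(h)+s\,\partial_jh(x)\big)\Big\}.$$

In both cases we call $S$ the trap, and $\Psi(f)$ is a supremum of centered Gaussians with variances at most $V$.

Since $\mathcal H$ is dense in $C(\mathcal X)$ and $\pi(U)>0$, some $\psi\in\mathcal H$ has $\psi\le0$ off $U$ and $\Lambda(\psi)>0$. Subtracting a small multiple of $\psi$ from $\varphi$ gives $\phi\in\mathcal H$ with
$$\phi\ge1\text{ off }U,\qquad\phi\ge\theta\text{ on }\mathcal X,\qquad\|\phi\|_{\mathcal H}^2<V .$$
Fix $\kappa\in(0,1/4)$ with $\|\phi\|_{\mathcal H}^2<(1-2\kappa)^2V$.

**Step 2: Leaving the trap requires an extreme belief.** Let $B>0$. We claim that
$$x_t^i\notin S\ \text{ and }\ m_t^i(x_t^i)\le-B\phi(x_t^i)+\kappa B\quad\Longrightarrow\quad\Psi(m_t^i)\ge(1-2\kappa)BV.\tag{4}$$
By IC, $-\Lambda(m_t^i)\ge-Vm_t^i(x_t^i)$. If $x_t^i\notin U$, this is at least $(1-\kappa)BV$. Otherwise we are in the SE case, and some coordinate $j$ of $x_t^i$ lies in $(0,1)$. Then $\partial_jm_t^i(x_t^i)=0$, so $\Psi(m_t^i)\ge\theta^{-1}(\theta-\kappa)BV$. This proves (4).

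By convexity, $\Psi(m_t^i)\le\mathbb E[\Psi(f)\mid\mathcal F_t^i]$. By Lemma 1, for large $B$, the right side of (4) ever holds for party $i$ with probability at most
$$\exp\big(-(1-2\kappa)^2VB^2/2+CB\big).\tag{5}$$

**Step 3: All parties can be trapped.** Choose $C_0$ with $\mathbb P(\|f\|_\infty\le C_0)\ge1/2$, and let $E=\{h:\|h+B\phi\|_\infty\le C_0\}$. The Cameron–Martin formula, symmetry, and Jensen's inequality give
$$\mathbb P(f\in E)\ge\tfrac12\exp(-B^2\|\phi\|_{\mathcal H}^2/2).\tag{6}$$

Partition $\mathcal X$ into finitely many cells. Draw in advance each party's successive noise values in each cell. Let $\bar\epsilon_{i,Q}$ be the mean of the first $k_0$ values for party $i$ and cell $Q$, and put
$$\Omega_i=\max_Q\Big(\sup_{x,x'\in Q}\big(f(x)-f(x')\big)+|\bar\epsilon_{i,Q}|\Big).$$
Fix the cells small enough and $k_0$ large enough that $\Omega_i$ is a supremum of centered Gaussians with variances at most $\kappa^2/(32V)$. For large $B$, Lemma 1 shows that $\Omega_i$ and all $\mathbb E[\Omega_i\mid\mathcal F_t^i]$ are at most $\kappa B/3$, except with probability $2e^{-VB^2}$.

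Suppose these bounds hold, $f\in E$, and party $i$ already has $k_0$ observations in the cell of $x_t^i$. The mean $\bar y$ of the first $k_0$ of them is known to the party and satisfies $|f(x_t^i)-\bar y|\le\Omega_i$. Hence, for large $B$,
$$m_t^i(x_t^i)\le\bar y+\kappa B/3\le f(x_t^i)+2\kappa B/3\le-B\phi(x_t^i)+\kappa B .$$
By (4), $x_t^i\in S$ unless the event bounded in (5) occurs.

Take $B^2=C_1\log(2n)$ with $C_1$ large. By the choice of $\kappa$, the exceptional probabilities of all $n$ parties sum to at most half of the bound (6). So, with probability at least $(2n)^{-C}$, we have $f\in E$ and at most $nk_1$ queries fall outside $S$. Here $k_1$ is $k_0$ times the number of cells.

**Step 4: Hiding a peak.** Choose $\zeta\in\mathcal H$ that vanishes on $S$ and equals $1$ somewhere. Let $\beta=2(B\|\phi\|_\infty+C_0)+1$. Let $\mathcal A$ be the event that $f-\beta\zeta\in E$ and at most $nk_1$ queries fall outside $S$. On $\mathcal A$, every query in $S$ has regret at least $1$.

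Define a law $\mathbb P'$ under which $f-\beta\zeta$ has the prior distribution and the first $nk_1$ observations outside $S$ are generated from $f-\beta\zeta$. Step 3 gives $\mathbb P'(\mathcal A)\ge(2n)^{-C}$. The Gaussian likelihood ratios satisfy
$$\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]\le\exp\big(\beta^2\|\zeta\|_{\mathcal H}^2+nk_1\beta^2\|\zeta\|_\infty^2/\sigma^2\big)\le(2n)^{Cn}.$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\ge(2n)^{-Cn}$ after enlarging $C$.

On $\mathcal A$ the average regret is at least $T-k_1$, which proves the theorem for $T\ge2k_1$. For smaller $T$, the first iteration alone has expected regret $\mathbb E\max f>0$. ∎

## Appendix B. Proof of Theorem 2

Algorithm 1 is IC by Proposition 1, so it remains to bound the regret. Throughout, $T$ is large and $\lambda\triangleq\log T$.

A probability is *negligible* if it is $O(T^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. All such bounds below are uniform over parties and iterations, so we may take union bounds over them. For example, $\|f\|_{C^M}\le\lambda$ w.o.p.

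A phase is *active* if its messages are sent. This is determined by the public sketches, so every party knows it. A claim that something holds w.o.p. in phase $\ell$ means that, w.o.p., either it holds or the phase is not active.

### B.1. Two Probabilistic Tools

**Lemma 2.** *If $U\ge0$ vanishes w.o.p. and $\mathbb EU^2\le T^C$, then $\mathbb E[U\mid\mathcal G]\le T^{-10}$ w.o.p. for any $\sigma$-field $\mathcal G$.*

*Proof.* By Cauchy–Schwarz, $\mathbb EU$ is negligible. Apply Markov's inequality. ∎

All sketches and weights have polynomially bounded moments of every fixed order in the supremum norm. This follows by induction over the constantly many phases from (3) and $\omega_\ell\ge1/T$. So the moment condition holds in our applications.

Write $P\approx Q$ if, uniformly over events $E$, we have $P(E)\le(1+o(1))Q(E)$ plus a negligible term, and likewise with $P$ and $Q$ exchanged. This relation is transitive and passes to marginals.

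**Lemma 3.** *Suppose $P$ and $Q$ generate a finite sequence by the same rules, except that at certain steps $s$ the conditional law given the past is $\mathcal N(\alpha_s,\tau_s^2)$ under $P$ and $\mathcal N(\beta_s,\tau_s^2)$ under $Q$. If $\sum_s(\alpha_s-\beta_s)^2/\tau_s^2\le\rho^{-1/2}$ w.o.p. under $P$, then $P\approx Q$.*

*Proof.* Put $\delta_s=(\alpha_s-\beta_s)/\tau_s$. Stop just before any step that would make $\sum\delta_s^2$ exceed $\rho^{-1/2}$. Under either law, the log-likelihood ratio of the stopped sequence has the form $\sum\delta_sG_s\pm\frac12\sum\delta_s^2$, with conditionally standard normal $G_s$.

The exponential martingale inequality bounds its absolute value by $2\lambda\rho^{-1/4}=o(1)$ w.o.p. under both laws. So the stopped laws are related by $\approx$. Early stopping is negligible under $P$, and hence also under $Q$. ∎

### B.2. Reduction to Finitely Many Directions

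**Lemma 4.** *The set $\{g\le5u\}$ is localized with probability at least $1-C/T$.*

*Proof.* Suppose it contains points $x_0,\dots,x_K$ whose $j$-th coordinates are pairwise at least $r$ apart. Writing $x^{(j)}$ for that coordinate, consider the vectors
$$\chi(x_i)\big(1,\ x_i^{(j)},\ \dots,\ (x_i^{(j)})^K\big),\qquad i=0,\dots,K.$$
By Vandermonde's formula, their determinant has absolute value at least $cr^{K^2}=cu^{1/4}$. Subtract the first vector from the others and expand along it. This shows that deleting a suitable entry gives a map $\psi:\mathcal X\to\mathbb R^K$ for which the simplex with vertices $\psi(x_i)$ has volume at least $cu^{1/4}$. Its diameter is bounded, so it contains a ball of radius $s=c'u^{1/4}$.

There are only $d(K+1)$ possible maps $\psi$, so fix one. Its entries are linearly independent elements of $\mathcal H$. Thus $f=\langle\alpha,\psi\rangle+f_\perp$, where $\alpha\in\mathbb R^K$ has a bounded Gaussian density and is independent of $f_\perp$.

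Condition on $f_\perp$. Call $\alpha$ *bad* if the convex hull of $\psi(\{g\le5u\})$ contains a ball of radius $s$. If $x$ is $5u$-optimal for $\alpha$ and $x'$ is $5u$-optimal for $\alpha'$, adding the two optimality inequalities gives
$$\langle\alpha-\alpha',\psi(x)-\psi(x')\rangle\ge-10u .$$
This inequality extends to the two convex hulls.

Suppose $\alpha\ne\alpha'$ are bad and their balls have centers $o,o'$ with $\|o-o'\|\le s$. Apply the inequality to $o-se$ and $o'+se$, where $e=(\alpha-\alpha')/\|\alpha-\alpha'\|$. This gives $\|\alpha-\alpha'\|\le10u/s$.

The possible centers are covered by $Cs^{-K}$ sets of diameter $s$. The bad set therefore has probability at most
$$Cs^{-K}(u/s)^K\le Cu^{K/2}\le C/T.\qquad∎$$

Let $\mathcal B_\ell$ be the set of functions $v$ in (1) for the data at the start of phase $\ell$. Define
$$|v|_\ell\triangleq\max_x\frac{|v(x)|}{\varepsilon_\ell+g(x)} .$$

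Since $n\ge u^{-4d-12}$, iteration 1 samples each grid point at least $u^{-8}$ times. So every $v\in\mathcal B_\ell$ satisfies $|v|\le\sigma u^4$ on the grid. It also satisfies $\|v\|_{C^M}\le C$. Using the Landau–Kolmogorov inequality $\|v\|_{C^j}^2\le C\|v\|_\infty\|v\|_{C^{2j}}$, we obtain
$$\|v\|_\infty\le Cu^4,\qquad\|v\|_{C^{dJ}}\le Cu^2.\tag{7}$$

**Lemma 5.** *Suppose a localized set $A$ contains $\{g\le u\}$. For every $v\in\mathcal B_\ell$, there is $p\in\mathcal W$ with $\|p\|_{\mathcal H}\le Cu^2$ and $|v-p|_j\le Cu$ for all $j\le L$.*

*Proof.* For each coordinate $i$, choose $K$ nodes in $[0,1]$ such that the projection of $A$ lies within distance $r$ of them. A maximal $r$-separated subset of the projection, padded if necessary, will do. Give each node multiplicity $J/K$, and let $I_i$ be Hermite interpolation at these nodes in variable $i$. Put
$$p=\chi\cdot I_1\cdots I_d(v/\chi).$$

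In Newton's form, the coefficients are divided differences of $v/\chi$. They are bounded by $C\|v\|_{C^{dJ}}$ however close the nodes are. By (7), $\|p\|_{\mathcal H}\le Cu^2$.

Next write $\mathrm{Id}-I_1\cdots I_d=\sum_iI_1\cdots I_{i-1}(\mathrm{Id}-I_i)$. By Newton's remainder formula, the $i$-th term applied to $v/\chi$ is at most $C\|v\|_{C^{dJ}}$ times the product of the distances from $x^{(i)}$ to the nodes, counted with multiplicity. On $A$, this product is at most $r^{J/K}\le T^{-3}$. Thus $|v-p|\le CT^{-3}\le Cu\,\varepsilon_L$ on $A$.

Off $A$ we have $g>u$, so $|v-p|\le Cu^2\le Cu\,g$. ∎

### B.3. The Invariants and the Accuracy of Beliefs

We prove by induction over the phases that, w.o.p. in phase $\ell$,
$$\frac{\varepsilon_\ell+g}{3\lambda}\le\omega_\ell\le2(\varepsilon_\ell+g),\tag{$\mathrm W_\ell$}$$
$$|v|_\ell\le\sqrt u\quad\text{for all }v\in\mathcal B_\ell .\tag{$\mathrm I_\ell$}$$
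The induction has at most $L+1$ steps, so negligible probabilities stay negligible.

The bound $(\mathrm W_0)$ holds because $g\le2\lambda$ w.o.p. For $\ell\le\ell_0$, the bound $(\mathrm I_\ell)$ follows from (7) and $\varepsilon_\ell\ge u/\rho$. In Lemmas 6 and 7, assume that both invariants have been established up to phase $\ell$.

**Lemma 6.** *W.o.p. in phase $\ell$:*

1. *$|\mu_\ell-f|\le\rho^{-b-4}\omega_\ell$.*
2. *$|\tilde f_\ell-f|\le\rho^{-2}\omega_\ell$, and each private sketch is within $\rho^{-b-1}\omega_\ell$ of its $f+\xi z$.*
3. *$0.8(\varepsilon_{\ell+1}+g)\le\omega_{\ell+1}\le1.2(\varepsilon_{\ell+1}+g)$. In particular, $(\mathrm W_{\ell+1})$ holds.*
4. *Every query of every party satisfies $g(x_t^i)\le\varepsilon_\ell$.*

*Proof.* (1) All queries are functions of earlier data and independent randomness. The mediator's posterior is therefore the ordinary GP posterior, whose standard deviation we denote by $\sigma_\ell$.

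A union bound gives $|f-\mu_\ell|\le\lambda\sigma_\ell$ w.o.p. on a grid of mesh $T^{-4}$. The function $\sigma_\ell$ is $C$-Lipschitz by (1). Both $f$ and its conditional expectation $\mu_\ell$ are $C\lambda$-Lipschitz w.o.p. Hence, everywhere,
$$|f-\mu_\ell|\le\lambda\sigma_\ell+T^{-3}\le2\lambda\sqrt u\,(\varepsilon_\ell+g)\le6\lambda^2\sqrt u\,\omega_\ell ,$$
where we used $(\mathrm I_\ell)$ and $(\mathrm W_\ell)$. Now apply (2).

(2) Let $F$ be $f$ or $f+\xi z$, and let $\tau$ be the corresponding noise level. Then $\|F\|_{C^M}\le2\lambda$ w.o.p. By Jackson's theorem, polynomials of degree less than $s$ in each variable approximate $F$ uniformly within $Cs^{-M}\|F\|_{C^M}$. Since $M\ge11dL$, some element of $\mathcal P$ is within $T^{-10}\le\tau\omega_\ell$ of $F$.

Interpolation reproduces this element, and all $|G_j|\le\lambda$ w.o.p. By (3) and part 1, the sketch is within
$$\big(N(\lambda+2)+1\big)\tau\omega_\ell\le\rho^2\tau\omega_\ell$$
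of $F$.

(3) Part 2 gives $|\tilde f_\ell-f|\le(\varepsilon_{\ell+1}+g)/10$. It follows that $|\max\tilde f_\ell-\max f|\le\varepsilon_{\ell+1}/10$. Substitute both bounds into the definition of $\omega_{\ell+1}$.

(4) Apply Lemma 2 to $U=\max_x(|\tilde f_\ell-f|-\rho^{-2}\omega_\ell)_+$, set to zero if the phase is not active. Every party knows $\tilde f_\ell$ and $\omega_\ell$, so w.o.p.
$$|m_t^i-\tilde f_\ell|\le\rho^{-2}\omega_\ell+T^{-10}.$$
Thus $|m_t^i-f|\le(\varepsilon_\ell+g)/3$. Comparing $m_t^i$ at $x_t^i$ and at a maximizer of $f$ gives $g(x_t^i)\le\varepsilon_\ell$. ∎

### B.4. The Planting Lemma

**Lemma 7.** *W.o.p. in phase $\ell$, every party of group $\ell$ whose sign is $\xi=+1$ has, in every iteration of the phase,*
$$|m_t^i-f-\gamma z|\le5\rho^{-b-1}(\varepsilon_\ell+g)\quad\text{for some }\gamma\in[1/2,3/2].$$

*Proof.* Fix a party $i$ of group $\ell$ and an iteration $t$ of the phase. Let $\tilde F$ be its private sketch, and let $\bar\xi=\mathbb E[\xi\mid\mathcal V_t^i]$. The party knows $\tilde F$, $z$, and $\omega_\ell$. So Lemma 6(2) and Lemma 2 give, w.o.p.,
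$$|\tilde F-f-\xi z|\le\rho^{-b-1}\omega_\ell,\qquad|\tilde F-m_t^i-\bar\xi z|\le\rho^{-b-1}\omega_\ell+T^{-10}.$$
The lemma follows with $\gamma=1-\bar\xi$ once we show that $|\bar\xi|\le1/2$ w.o.p.

*Removing the mediator's estimation error.* Regard $\xi$ as drawn at time zero. Let $P_\pm$ be the law of the whole process, including $f$, given $\xi=\pm1$, up to the choice of $x_t^i$.

Define $Q_\pm$ by using $f$ in place of the mediator's posterior mean in every public sketch and in party $i$'s private sketch. Keep all other rules unchanged, including the maps from views to queries.

At most $(L+2)N$ Gaussian steps change. By Lemma 6(1), each mean moves by at most $1/\rho$ standard deviations w.o.p. under $P_\pm$. Since $(L+2)N\rho^{-2}\le\rho^{-1/2}$, Lemma 3 gives $P_\pm\approx Q_\pm$.

*Changing the sign.* Under $Q_\pm$, apart from independent randomization, the party's view is a sequence of scalars
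$$Y_s=f(x_s)\pm h_s+\tau_sG_s .$$
These are the sketch values and its own outputs. Here $h_s=z(x_s)$ for the values of the private sketch, and $h_s=0$ otherwise. The quantities $x_s,h_s,\tau_s$ are determined by the earlier view, and the $G_s$ are fresh standard normals.

Integrate out $f$. By the GP formulas, each $Y_s$ is then conditionally Gaussian, with the same variance under both signs. Let $\Sigma=(k_{x_sx_{s'}})+\operatorname{diag}(\tau_s^2)$. By the Cholesky factorization of $\Sigma$, the squared standardized differences between the two conditional means sum to $4h^\top\Sigma^{-1}h$. The kernel ridge regression identity, evaluated at $v=z$, gives
$$h^\top\Sigma^{-1}h=\min_{v\in\mathcal H}\Big\{\|v\|_{\mathcal H}^2+\sum_s\frac{(h_s-v(x_s))^2}{\tau_s^2}\Big\}\le\|z\|_{\mathcal H}^2+\sum_{s\text{ not in the private sketch}}\frac{z(x_s)^2}{\tau_s^2}.$$

We bound the right side w.o.p. under $P_+$.

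- We have $\|z\|_{\mathcal H}^2\le\rho^{-10}$. The party's first query contributes at most $\rho^{-10}/\sigma^2$.
- Each public value of a phase $j\le\ell$ contributes at most $(\rho^{-1}\omega_\ell/\omega_j)^2\le(6\lambda/\rho)^2$. There are at most $(L+1)\rho$ such values.
- At the party's own queries in a phase $j\le\ell$, Lemma 6(4) gives $|z|\le4\rho^{-5}\varepsilon_j$. Since $T_j\varepsilon_j^2\le1+1/(nu^2)\le2$, these contribute at most $C\rho^{-10}$ in total.

So $4h^\top\Sigma^{-1}h\le\rho^{-1/2}$ w.o.p. under $P_+$, and hence also under $Q_+$. If the phase is not active, then $h=0$ and the bound is trivial. Applying Lemma 3 again, the laws of the view satisfy
$$P_+\approx Q_+\approx Q_-\approx P_- .$$

Finally, let $E=\{\bar\xi>1/2\}$, which is an event of the view. Bayes' rule gives $P_+(E)\ge3P_-(E)$. Together with $P_+\approx P_-$, this forces both probabilities to be negligible. The event $\{\bar\xi<-1/2\}$ is handled in the same way. ∎

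### B.5. Selfish Queries Measure Every Relevant Direction

**Lemma 8.** *Let $\ell>\ell_0$. If the invariants hold w.o.p. in all earlier phases, then $(\mathrm I_\ell)$ holds w.o.p. in phase $\ell$.*

*Proof.* Suppose phase $\ell$ is active. Then all earlier phases are complete and $A$ is localized. Work on the event that the earlier invariants and the conclusions of Lemmas 6 and 7 hold. By Lemma 6(3),
$$\{g\le u\}\subseteq A\subseteq\{g\le5u\}.\tag{8}$$

We may also assume that, in every earlier phase, each net element was drawn with sign $+1$ for at least $cn\rho^{-bD}$ parties. This holds w.o.p. by a Chernoff bound, because $n\rho^{-bD}\ge nu\ge T^a$. The rest of the argument is deterministic.

Suppose some $v\in\mathcal B_\ell$ has $|v|_\ell>\sqrt u$. Take $p$ from Lemma 5 and define
$$H_j=\max\{\|p\|_{\mathcal H},\,|p|_j\}.$$
This sequence is non-decreasing, with $H_0=\|p\|_{\mathcal H}\le Cu^2$ and $H_\ell\ge\sqrt u/2$.

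*Choosing a phase.* Split $[0,\ell]$ into at most $b$ consecutive blocks $[j,j']$ with integer endpoints and $0<j'-j\le b$. Call a block *steep* if $H_{j'}\ge\rho^6H_j$.

Some block is steep, since otherwise $H_\ell\le C\rho^{6b}u^2$, contradicting (2). Let $[j,j']$ be the last steep block. Then
$$H_{j'}=|p|_{j'}\ge\tfrac12\rho^{-6b}\sqrt u .\tag{9}$$

Write $\varepsilon'=\varepsilon_{j'}$. For a suitable sign, the function $z=\pm4p/H_{j'}$ satisfies $z(x')=4(\varepsilon'+g(x'))$ at some point $x'$. Steepness and $(\mathrm W_j)$ give
$$\|z\|_{\mathcal H}\le4\rho^{-6},\qquad|z|\le4\rho^{-6}(\varepsilon_j+g)\le\rho^{-5}\omega_j .$$
So $z\in\mathcal Z_j$.

*The queries induced by $z$.* Consider a party of group $j$ that drew the net element nearest to $z$, with sign $+1$. That element is within $\rho^{-b-5}\omega_j$ of $z$. By Lemma 7 and $\rho^{-b}\varepsilon_j\le\varepsilon'$, its belief in each iteration of phase $j$ satisfies
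$$|m_t^i-f-\gamma z|\le\tfrac14(\varepsilon'+g)\quad\text{for some }\gamma\in[1/2,3/2].$$
Its query $x$ has $m_t^i(x)\ge m_t^i(x')$. Therefore
$$-g(x)+\gamma z(x)+\tfrac14(\varepsilon'+g(x))\ \ge\ -g(x')+\tfrac74(\varepsilon'+g(x'))\ \ge\ \tfrac74\varepsilon' .$$
It follows that $z(x)\ge(\varepsilon'+g(x))/2$, and so $|p(x)|\ge H_{j'}(\varepsilon'+g(x))/8$.

By Lemma 5, (9), and (2), we have $|v-p|_{j'}\le Cu\le H_{j'}/16$. Hence
$$|v(x)|\ge H_{j'}\varepsilon'/16 .$$

*Counting.* There are at least $cn\rho^{-bD}T_j\ge c\rho^{-bD}u^{-2}\varepsilon_j^{-2}$ such queries. Since $v\in\mathcal B_\ell$,
$$\sigma^2\ \ge\ \sum_sv(x_s)^2\ \ge\ c\,\rho^{-bD}u^{-2}\cdot\rho^{-2b}\cdot\rho^{-12b}u\ =\ c\,u^{-1}\rho^{-b(D+14)}\ \ge\ c\rho^b .$$
This is false for large $T$. ∎

### B.6. Summing the Regret

Lemmas 6–8 complete the induction. The inclusions (8) use only the phases before $\ell_0$. So, by Lemma 4, the test in step 2 fails with probability at most $C/T$.

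Hence, with probability at least $1-C/T$, all phases are active, iteration 1 has regret at most $2\lambda$, and every query in phase $\ell$ has regret at most $\varepsilon_\ell$. Up to time $t$, phase $\ell$ then costs each party at most
$$\varepsilon_\ell\min\{t,T_\ell\}\le1+\min\Big\{t\varepsilon_\ell,\ \frac1{nu^2\varepsilon_\ell}\Big\}\le1+\frac1u\sqrt{\frac tn}.$$
There are at most $L+1$ phases, and $1/u=T^a\le T^{\eta/16}$. This proves the high-probability bound.

On the complementary event, every party's regret is at most $2T\|f\|_\infty$. That event has probability at most $C/T$, and $\|f\|_\infty$ has Gaussian tails. It therefore contributes $O(\log T)$ to $\mathbb E\max_iR_T^i$. Since $n\le T$, the bound in expectation follows. ∎
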